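\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.1cm]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cont}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of Universality and Approximate Universality for Distance-Based Kernels on Compact Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tanguy built universal kernels on a compact metric space from the distances to a dense sequence, and bounded the approximation error when only finitely many distances are used. We give a shorter, self-contained proof of these theorems. The best possible error on a function is half its largest variation between two points having the same distances, and the triangle inequality shows that two such points are close. The argument applies to every dense sequence and every scale, and improves the rate for Taylor kernels from $\eta^{1/2}$ to $\eta$, where $\eta$ is the covering radius.
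\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Kernels from Distances and Related Works}

A kernel on a Hilbert space can be pulled back along any map into that space. Christmann and Steinwart \cite{CS10} showed that this produces universal kernels on a compact metric space $\X$ when the map is continuous and injective. The kernels they pull back are of Taylor or Gaussian type, extending \cite{Ste01}, and general radial kernels are treated in \cite{ZGD24}. A natural map, going back to Fr\'echet and Kuratowski, sends a point to its distances from a set of reference points. Kernels based on such distances are studied in \cite{Wu18,NAR26}, and the latter proves universality when the map is injective.

The closest work is that of Tanguy \cite{Tan25}, whose theorems we reprove. Distances to a dense sequence give a universal kernel $k$ \cite[Theorem 6]{Tan25}. The main quantitative result \cite[Theorem 15]{Tan25} bounds the approximation error of a kernel $\hat k$ which only uses distances to the centres of a finite $\eta$-covering, and \cite[Theorem 17]{Tan25} does the same for a truncation $k_t$ of $k$. The proof for $\hat k$ makes the feature maps of $k$ and $\hat k$ close in a common space. It splits a geometric series into parts of prescribed sums, builds a dense sequence adapted to the Voronoi cells of the covering, derives an isometry $\R^J\to\ell^2$, and compares two norm minimisation problems. We know of no other proof of that theorem.

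We need none of these four steps, because we only ask which pairs of points $\hat k$ fails to distinguish. The tools are classical. Best approximation by functions factoring through a continuous map goes back to Mazur (see \cite{Sad22}), and the distance formula behind Lemma~\ref{lem:fibres} is a case of Machado's quantitative Stone--Weierstrass theorem \cite{Mac77,Ran84}. We prove it in a few lines with McShane's Lipschitz envelope \cite{McS34}. Deducing Lipschitz bounds from the reproducing property, as in Lemma~\ref{lem:lip}, is also standard \cite{Fie23}, and the radial case of that lemma is essentially in \cite[Lemma 13]{Tan25}. Our contribution is the observation that these tools replace the construction of \cite{Tan25} and give stronger statements.

\subsection{Background on Kernels}

A \emph{kernel} $k$ is a real symmetric positive semi-definite function, and we write $H$ for its Reproducing Kernel Hilbert Space (RKHS). A continuous kernel on a compact metric space $\X$ is \emph{universal} when $H$ is dense in $(\Cont(\X),\|\cdot\|_\infty)$. The reproducing property $h(x)=\langle h,k(\cdot,x)\rangle_H$ and the Cauchy--Schwarz inequality give
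\begin{equation}\label{eq:cs}
|h(x)-h(x')|^2\leq\|h\|_H^2\,\bigl(k(x,x)+k(x',x')-2k(x,x')\bigr).
\end{equation}
We also use the textbook description of an RKHS by features \cite[Theorem 4.21]{SC08}: for any map $\Phi$ with values in a Hilbert space $E$,
\begin{equation}\label{eq:features}
k(x,x')=\langle\Phi(x),\Phi(x')\rangle_E\quad\text{is a kernel with RKHS}\quad H=\{\langle e,\Phi(\cdot)\rangle_E: e\in E\}.
\end{equation}
In particular, let $k_W$ be a kernel on a set $W$ with RKHS $H_W$, and let $\psi:\X\to W$. Taking $\Phi(x)=k_W(\cdot,\psi(x))$ shows that
\begin{equation}\label{eq:pullback}
k_\psi(x,x'):=k_W(\psi(x),\psi(x'))\quad\text{is a kernel with RKHS}\quad H_\psi=\{g\circ\psi: g\in H_W\}.
\end{equation}
Norms and inner products without a subscript are those of $\ell^2$. We identify $\R^J$ with the first $J$ coordinates of $\ell^2$.

\begin{definition}
Let $W\subset\ell^2$ be non-empty and compact.
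\begin{itemize}
\item A \emph{Taylor kernel} on $W$ is $k_W(u,v)=K(\langle u,v\rangle)$, where $K(t)=\sum_{n\geq0}a_nt^n$, all $a_n$ are positive, and the series converges at $\max_{u\in W}\|u\|^2$.
\item A \emph{radial kernel} on $W$ is $k_W(u,v)=K(\|u-v\|^2)$, where $K(t)=\int e^{-st}\dd\mu(s)$ for a finite Borel measure $\mu$ on $[0,\infty)$ with $\mu((0,\infty))>0$.
\end{itemize}
\end{definition}

The convergence condition just says that the Taylor kernel is finite on the diagonal. Both types are continuous by dominated convergence.

\subsection{Outline and Contributions}

Throughout, $(\X,d)$ is a compact metric space of diameter $D>0$. Apart from \eqref{eq:features} and elementary analysis, we only rely on the Stone--Weierstrass theorem and the Hilbert projection theorem.

\paragraph{Universal kernels in Section~\ref{sec:univ}} Lemma~\ref{lem:fibres} determines how well $H_\psi$ approximates a given function, whether or not $\psi$ is injective. The injective case gives Theorem~\ref{thm:univ}, which is \cite[Theorem 6]{Tan25}. For completeness we also prove that Taylor and radial kernels are universal, a fact which \cite{Tan25} quotes from the literature.

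\paragraph{Approximate universal kernels in Section~\ref{sec:approx}} The same lemma and one Lipschitz estimate give Theorems~\ref{thm:main} and~\ref{thm:trunc}, which contain \cite[Theorems 15 and 17]{Tan25}. The first no longer restricts the dense sequence or the scale, the second gains a factor $2$, and in both Taylor kernels reach the rate of radial kernels.

\section{Universal Kernels on a Compact Metric Space}\label{sec:univ}

Functions in $H_\psi$ are constant on the fibres of $\psi$. We first show that this is the only obstruction to approximation.

\begin{lemma}\label{lem:fibres}
Let $k_W$ be a universal kernel on a compact set $W\subset\ell^2$, and let $\psi:\X\to W$ be continuous. For $f\in\Cont(\X)$ and $\delta>0$, the following are equivalent:
\begin{itemize}
\item[i)] $|f(x)-f(x')|<2\delta$ whenever $\psi(x)=\psi(x')$;
\item[ii)] $\|f-h\|_\infty<\delta$ for some $h\in H_\psi$.
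\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:pullback} and the triangle inequality, ii) implies i). Assume i). The open sets
\[
\bigl\{(x,x')\in\X^2: f(x)-2\delta<f(x')+\lambda\|\psi(x)-\psi(x')\|\bigr\},\qquad\lambda>0,
\]
increase with $\lambda$ and cover the compact space $\X^2$, so one of them equals $\X^2$. For that $\lambda$, the function
\[
G(u):=\min_{x'\in\X}\bigl(f(x')+\lambda\|u-\psi(x')\|\bigr)
\]
is $\lambda$-Lipschitz on $W$ and satisfies $f-2\delta<G\circ\psi\leq f$. By compactness, $f-G\circ\psi$ takes its values in $[0,2m]$ for some $m<\delta$, hence $\|f-(G+m)\circ\psi\|_\infty\leq m$. Choose $g\in H_W$ with $\|g-(G+m)\|_\infty<\delta-m$, and take $h:=g\circ\psi$.
\end{proof}

\subsection{Taylor and Radial Kernels on \texorpdfstring{$\ell^2$}{l2}}

The next result is known \cite[Theorem 2.1]{CS10}, \cite[Section 3]{ZGD24}. We use the monomial features of \cite{Ste01,CS10}. With a suitable weight, they handle all radial kernels without passing through signed measures.

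\begin{prop}\label{prop:base}
Taylor and radial kernels on a compact set $W\subset\ell^2$ are universal.
\end{prop}

\begin{proof}
For $n\geq0$ and $\alpha\in\N^n$, write $|\alpha|:=n$ and $m_\alpha(u):=u_{\alpha_1}\cdots u_{\alpha_n}$. These monomials span an algebra which contains $1$ and separates points, and which is therefore dense in $\Cont(W)$ by Stone--Weierstrass. Multiplication by a continuous function $w>0$ is a homeomorphism of $\Cont(W)$, so it suffices to find such a $w$ with $wm_\alpha\in H_W$ for all $\alpha$. We use the absolutely convergent expansion $\langle u,v\rangle^n=\sum_{|\alpha|=n}m_\alpha(u)m_\alpha(v)$.

A Taylor kernel has the feature map $\Phi(u)=(\sqrt{a_{|\alpha|}}\,m_\alpha(u))_\alpha$ in the Hilbert sum $\bigoplus_\alpha\R$. By \eqref{eq:features}, we can take $w=1$.

For a radial kernel, put $b_n(s):=\sqrt{(2s)^n/n!}$. Expanding the last factor of $e^{-s\|u-v\|^2}=e^{-s\|u\|^2}e^{-s\|v\|^2}e^{2s\langle u,v\rangle}$ gives the feature map
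\[
\Phi(u)=\Bigl(s\mapsto b_{|\alpha|}(s)\,e^{-s\|u\|^2}m_\alpha(u)\Bigr)_\alpha\in\bigoplus_\alpha L^2(\mu).
\]
Here sum and integral commute by positivity when $u=v$, and then by Cauchy--Schwarz in general. Fix $s_0>0$ with $\mu([s_0,\infty))>0$. In \eqref{eq:features}, let $e$ have the bounded function $\mathbf 1_{[s_0,\infty)}/b_{|\alpha|}$ in position $\alpha$ and zero elsewhere. This yields $wm_\alpha\in H_W$ with $w(u):=\int_{[s_0,\infty)}e^{-s\|u\|^2}\dd\mu(s)$, which is continuous, positive and independent of $\alpha$.
\end{proof}

\subsection{Universality on \texorpdfstring{$\X$}{X}}

Fix any dense sequence $(x_n)_{n\geq0}$ in $\X$ and any scale $q>1$. The map of \cite{Tan25} is
\begin{equation}\label{eq:phi}
\varphi(x):=\bigl(\sqrt{p_n}\,d(x,x_n)\bigr)_{n\geq0}\in\ell^2,\qquad p_n:=(1-q^{-2})\,q^{-2n}.
\end{equation}
Since $\sum_np_n=1$, we have $\|\varphi(x)\|\leq D$ and $\|\varphi(x)-\varphi(x')\|\leq d(x,x')$.

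\begin{theorem}\label{thm:univ}
Let $k_W$ be a universal kernel, for instance a Taylor or radial kernel, on a compact set $W\subset\ell^2$ containing $\varphi(\X)$. Then $k:=k_\varphi$ is universal on $\X$.
\end{theorem}

\begin{proof}
If $\varphi(x)=\varphi(x')$, then $d(x,x')\leq d(x,x_n)+d(x',x_n)=2d(x,x_n)$ for all $n$, so $x=x'$ by density. Hence condition i) of Lemma~\ref{lem:fibres} holds for every $f$ and every $\delta$.
\end{proof}

Let $H$ be the RKHS of $k$. For $f\in\Cont(\X)$ and $\varepsilon>0$, the set of $h\in H$ with $\|h-f\|_\infty\leq\varepsilon$ is convex, non-empty by Theorem~\ref{thm:univ}, and closed because point evaluations are continuous on $H$. By the projection theorem,
\begin{equation}\label{eq:heps}
h[\varepsilon,f]:=\argmin_{h\in H,\ \|h-f\|_\infty\leq\varepsilon}\|h\|_H
\end{equation}
exists and is unique.

\section{Approximate Universality}\label{sec:approx}

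In the terminology of \cite{Tan25}, a kernel is \emph{approximately universal} with error $\rho:\Cont(\X)\to\R_+$ if each $f\in\Cont(\X)$ is at uniform distance at most $\rho(f)$ from its RKHS.

From now on, all kernels come from one function $K$ of Taylor or radial type. The bounds involve the constant of \cite{Tan25},
\[
C_{K'}:=\begin{cases}
\displaystyle\max_{|t|\leq4D^2}|K'(t)|=\sum_{n\geq1}na_n(4D^2)^{n-1}&\text{(Taylor)},\\[12pt]
\displaystyle\max_{0\leq t\leq4D^2}|K'(t)|=\int s\dd\mu(s)&\text{(radial)}.
\end{cases}
\]
It is positive, and we assume it is finite, since the bounds are otherwise void. Then $K$ defines a kernel $k_W$ on every non-empty compact subset $W$ of the ball $\{\|u\|\leq D\}$, and $k_W$ is universal by Proposition~\ref{prop:base}. Lemma~\ref{lem:fibres} thus applies to every continuous map $\psi$ from $\X$ to this ball, with $W=\psi(\X)$.

\subsection{Regularity of the Functions in \texorpdfstring{$H$}{H}}

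\begin{lemma}\label{lem:lip}
Let $h\in H\setminus\{0\}$ and $r>0$. If $\|\varphi(x)-\varphi(x')\|\leq r$, then
\[
|h(x)-h(x')|<r\sqrt{2C_{K'}}\,\|h\|_H.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cs}, it suffices to show that $\Delta:=k(x,x)+k(x',x')-2k(x,x')<2C_{K'}r^2$. In the radial case, since $1-e^{-t}<t$ for $t>0$ and $\mu((0,\infty))>0$,
\[
\Delta\leq2\int(1-e^{-sr^2})\dd\mu(s)<2C_{K'}r^2.
\]
In the Taylor case, put $\sigma:=\|\varphi(x)\|$, $\tau:=\|\varphi(x')\|$ and $c:=\langle\varphi(x),\varphi(x')\rangle$, so that $\sigma,\tau\leq D$ and $|c|\leq\sigma\tau$. For $n\geq1$, the mean value theorem gives
\begin{align*}
\sigma^{2n}+\tau^{2n}-2c^n&=(\sigma^n-\tau^n)^2+2\bigl((\sigma\tau)^n-c^n\bigr)\\
&\leq n^2D^{2n-2}\bigl((\sigma-\tau)^2+2(\sigma\tau-c)\bigr)=n^2D^{2n-2}\|\varphi(x)-\varphi(x')\|^2.
\end{align*}
Multiplying by $a_n$, summing, and using $n\leq4^{n-1}$, we get $\Delta\leq C_{K'}r^2<2C_{K'}r^2$.
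\end{proof}

\subsection{Showing that the Covering Kernel is Approximately Universal}

Let $\eta\in(0,D]$, and let $y_1,\dots,y_J\in\X$ be the centres of closed balls of radius $\eta$ which cover $\X$. Set
\[
\hat\varphi(x):=J^{-1/2}\bigl(d(x,y_j)\bigr)_{j=1}^J,\qquad\hat k:=k_{\hat\varphi},\qquad\hat H:=H_{\hat\varphi}.
\]
The map $\hat\varphi$ is continuous and $\|\hat\varphi(x)\|\leq D$. In \cite{Tan25} it is further composed with a linear isometry into $\ell^2$. This gives the same kernel $\hat k$, since Taylor and radial kernels only depend on inner products.

\begin{theorem}\label{thm:main}
For every $f\in\Cont(\X)$ and $\varepsilon>0$, there is $\hat h\in\hat H$ such that
\begin{equation}\label{eq:main}
\|f-\hat h\|_\infty\leq\varepsilon+\eta\sqrt{2C_{K'}}\;\|h[\varepsilon,f]\|_H.
\end{equation}
\end{theorem}

\begin{proof}
Let $h:=h[\varepsilon,f]$. If $h=0$, take $\hat h=0$. Otherwise, put $\delta:=\eta\sqrt{2C_{K'}}\,\|h\|_H>0$. Suppose that $\hat\varphi(x)=\hat\varphi(x')$. Some $y_j$ lies within $\eta$ of $x$, hence also within $\eta$ of $x'$, so that
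\begin{equation}\label{eq:fibre}
\|\varphi(x)-\varphi(x')\|\leq d(x,x')\leq2\eta.
\end{equation}
By Lemma~\ref{lem:lip}, $|h(x)-h(x')|<2\delta$. Lemma~\ref{lem:fibres} now provides $\hat h\in\hat H$ with $\|h-\hat h\|_\infty<\delta$, and $\|f-h\|_\infty\leq\varepsilon$ gives \eqref{eq:main}.
\end{proof}

Together with \eqref{eq:heps}, this proves \cite[Theorem 15]{Tan25}. That statement takes for $H$ the space built from a particular dense sequence and a scale $q<\sqrt{1+1/(J-1)}$, which is one of the choices allowed in \eqref{eq:phi}. Its coefficient in front of $\|h[\varepsilon,f]\|_H$ equals ours for radial kernels. For Taylor kernels it is $\sqrt{\eta D}\sqrt{2C_{K'}}$, which is at least ours since $\eta\leq D$. The construction of \cite{Tan25} also produces an approximant with $\|\hat h\|_{\hat H}\leq\|h[\varepsilon,f]\|_H$. This is not part of the statement proved there, and our argument does not give it.

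\paragraph{The optimal error function} Taking the infimum over $\delta$ in Lemma~\ref{lem:fibres}, and then using \eqref{eq:fibre}, we obtain
\[
\inf_{\hat h\in\hat H}\|f-\hat h\|_\infty=\frac12\max_{\hat\varphi(x)=\hat\varphi(x')}|f(x)-f(x')|\leq\frac12\max_{d(x,x')\leq2\eta}|f(x)-f(x')|.
\]
The middle term is thus the smallest error $\rho(f)$ for which $\hat k$ is approximately universal. It depends neither on $\varepsilon$ nor on $K$.

\subsection{The Truncated Kernel}

For $N\geq1$, let $\varphi_t(x)\in\R^N$ consist of the first $N$ coordinates of $\varphi(x)$. This map is continuous and $\|\varphi_t(x)\|\leq D$. Set $k_t:=k_{\varphi_t}$ and $H_t:=H_{\varphi_t}$.

\begin{theorem}\label{thm:trunc}
For every $f\in\Cont(\X)$ and $\varepsilon>0$, there is $h_t\in H_t$ such that
\[
\|f-h_t\|_\infty\leq\varepsilon+\tfrac12\,q^{-N}D\sqrt{2C_{K'}}\;\|h[\varepsilon,f]\|_H.
\]
\end{theorem}

\begin{proof}
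Let $h:=h[\varepsilon,f]$, which we may again assume to be non-zero, and put $\delta:=\frac12q^{-N}D\sqrt{2C_{K'}}\,\|h\|_H$. If $\varphi_t(x)=\varphi_t(x')$, then
\[
\|\varphi(x)-\varphi(x')\|^2\leq D^2\sum_{n\geq N}p_n=q^{-2N}D^2,
\]
so $|h(x)-h(x')|<2\delta$ by Lemma~\ref{lem:lip}. Lemma~\ref{lem:fibres} provides $h_t\in H_t$ with $\|h-h_t\|_\infty<\delta$, hence $\|f-h_t\|_\infty\leq\varepsilon+\delta$.
\end{proof}

This proves \cite[Theorem 17]{Tan25}, where $\frac12q^{-N}$ is replaced by the larger quantities $q^{-N}$ for radial kernels and $q^{-N/2}$ for Taylor kernels.

\end{document}
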